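# Deciding the existence of uniform interpolants in regular multi-agent modal logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-agent logics $\mathbf{K_n}$, $\mathbf{KD_n}$ and $\mathbf{KT_n}$ have the uniform interpolation property (UIP), but the property is easily lost when agents interact. This paper studies logics given by seriality conditions and finitely many inclusions $R_w\subseteq R_a$, where $R_w$ is a composition of accessibility relations and their converses. Such a logic is regular if the words derivable from each agent form a regular language. For all regular logics, given with automata for these languages, we show that it is decidable whether a formula has a uniform interpolant for a given set of variables. The problem is 2ExpTime-complete, and a syntactic algorithm produces an interpolant whenever one exists. If agents are eliminated too, the problem is undecidable for a fixed regular logic without converses. For logics without converses we also treat UIP itself: it has a decidable characterization in the regular case and is undecidable in general.

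## 1. Introduction

A Craig interpolant for a valid implication $A\to B$ is a formula in the common variables that follows from $A$ and implies $B$. A *uniform interpolant* serves for all $B$ at once. Given $A$ and a set $P$ of variables, it is a formula $C$ in the variables of $A$ outside $P$ such that:

1. $A\to C$ is valid;
2. $C\to B$ is valid whenever $A\to B$ is valid and $B$ has no variable from $P$.

This is the post-interpolant. Pre-interpolants are obtained from it by negation. A logic has the *uniform interpolation property* (UIP) if uniform interpolants always exist.

Pitts [22] proved UIP for intuitionistic logic by terminating proof search. For $\mathbf K$ it is due to Ghilardi [13] and Visser [27], and Bílková [2] adapted Pitts's method to $\mathbf K$ and $\mathbf{KT}$. Several multi-agent logics are treated semantically in [12], and basic tense logic in [23]. Su [24] gave syntactic algorithms for $\mathbf{K_n}$, $\mathbf{KD_n}$ and $\mathbf{KT_n}$ and proposed eliminating agents as well as variables. This is done in [25] for distributed knowledge over these three logics.

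The algorithms in [24] are defined by recursion on a terminating proof search. With interaction axioms the search may not terminate, and the interpolant may not exist. UIP already fails for $\mathbf{S4}$ [15] and $\mathbf{K4}$ [2]. For such logics one wants an algorithm that finds the interpolant when there is one and reports when there is none. The closest published result known to me is that of Lutz and Wolter [19]: existence of uniform interpolants for $\mathcal{ALC}$ TBoxes, that is, for global consequence in $\mathbf{K_n}$, is 2ExpTime-complete. For hybrid logic the existence problem is undecidable [17].

This paper solves the problem for the regular grammar logics with converse of Demri and de Nivelle [11], with seriality allowed and with or without converse modalities in the language. The results are the following.

1. Given a regular logic with its automata, a formula and a set of variables, existence of a uniform interpolant is decidable in 2ExpTime. If one exists, an explicitly defined formula is one (Theorem 3.8). The time bound is optimal (Theorem 4.2).
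2. If agents are eliminated together with variables, existence is undecidable for a fixed converse-free regular logic (Theorem 4.3).
3. A converse-free regular logic has UIP exactly when its languages satisfy two conditions, which are decidable from its automata (Theorem 5.5).
4. Without regularity, UIP is undecidable for converse-free logics (Theorem 5.6). Undecidability for arbitrary finitely axiomatized logics is known (see [7]). Here all axioms have the form $\Box_a p\to\Box_{b_1}\cdots\Box_{b_k}p$.

For the first result, we unfold a recursive definition of the interpolant $n$ times and ask whether the unfoldings stabilize. So we must decide whether there are models that satisfy arbitrarily many unfoldings and still refute one. This combines a lower bound and an upper bound on paths that move in both directions in infinite trees.

Several ingredients are borrowed. The description of interpolants by fixpoints and their finite approximations follows [10, 19], and the use of automata states inside types follows [11]. Two-way paths are decomposed as in [26]; related quantitative constructions appear in [1, 3, 4]. The game in Proposition 3.5 adapts Bojańczyk's limitedness game [5]. The lower bound uses the technique of guessing a defect in a computation, as in [14]. Unbounded iterations are used to refute uniform interpolation in [15, 18].

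The plan is as follows.

- Section 2 defines the logics.
- Section 3 proves the main theorem.
- Section 4 proves the lower bound and treats elimination of agents.
- Section 5 studies UIP in converse-free logics.

## 2. Syntax and frames

Let $\mathsf{Agt}$ be a finite set of agents and $\mathsf{Prop}$ a countably infinite set of variables. Formulas are given by
$$A::=p\mid\bot\mid\neg A\mid A\wedge A\mid\Diamond_aA\qquad(p\in\mathsf{Prop},\ a\in\mathsf{Agt}).$$
The other connectives and $\Box_a$ are abbreviations. We write $\mathsf V(A)$ for the variables and $\mathsf{Sub}(A)$ for the subformulas of $A$. For a word $w=a_1\cdots a_k$ of agents, $\Diamond_w$ is $\Diamond_{a_1}\cdots\Diamond_{a_k}$, and likewise for $\Box_w$.

Each agent $a$ has a formal converse $\bar a$. For a word $w$ over agents and converses, $\bar w$ is obtained by reversing $w$ and exchanging each letter with its converse. Given relations $R_a$, let $R_{\bar a}=R_a^{-1}$, and let $R_w$ be the composition along $w$. In particular, $R_\varepsilon$ is the identity.

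**Definition 2.1.** A *presentation* consists of finitely many rules $a\to w$, with $a\in\mathsf{Agt}$, and a set $D\subseteq\mathsf{Agt}$. Its *frames* are the Kripke frames in which $R_w\subseteq R_a$ for each rule and $R_a$ is serial for each $a\in D$. Its *logic* is the set of formulas valid in these frames. We write $A\models B$ if $A\to B$ is in the logic, and then call $B$ a *consequence* of $A$.

Let $L(w)$ be the set of words obtained from $w$ by zero or more applications of the rules $a\to w'$ and their mirror images $\bar a\to\overline{w'}$. The presentation and its logic are *regular* if every $L(a)$ is regular. They are *converse-free* if no rule contains a converse letter.

All models below are based on frames of the presentation at hand. They satisfy $R_{w'}\subseteq R_w$ for $w'\in L(w)$. The frame conditions are first-order, so compactness, saturated models and ultraproducts are available.

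*Example.* The rules $a\to\varepsilon$, $a\to\bar a$, $a\to aa$ and $a\to\bar aa$ correspond to the axioms T, B, 4 and 5. Every combination of them is regular [11]. Adding inclusions $a\to b$ along a partial order on the agents preserves regularity in these logics, since regular languages are closed under substitution. This covers distributed knowledge, with one agent for each group. A new agent $b$ with rules $b\to\bar a$ and $a\to\bar b$ provides a converse modality.

A *graph* has directed edges labelled by agents. It is *serial* if every vertex has an outgoing $a$-edge for each $a\in D$. In a *tree*, edges point away from the root. A *walk* reads $a$ when it follows an $a$-edge forwards, and $\bar a$ when it follows one backwards. The *closure* $G^*$ of a graph $G$ has $xR_ay$ exactly when some walk from $x$ to $y$ reads a word of $L(a)$.

**Lemma 2.2.** *The closure of a serial graph $G$ is a frame. A homomorphism $f$ from $G$ to a frame also preserves the relations of $G^*$. If, for all $x$ and $a$, each $a$-successor of $f(x)$ is the image of an $a$-successor of $x$, then $f$ is a bounded morphism on $G^*$.*

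*Proof.* The languages $L(a)$ are closed under replacing a letter by a word derived from it. This gives the first claim. The others follow from $R_w\subseteq R_a$ for $w\in L(a)$. ∎

The *unravelling* of a pointed model is the closure of its tree of finite forward paths, with the inherited valuation. By Lemma 2.2, its root satisfies the same formulas as the original point.

**Definition 2.3.** Let $P\subseteq\mathsf{Prop}$ be finite and let $H\subseteq\mathsf{Agt}$. A formula is *$(P,H)$-free* if it contains no variable from $P$ and no agent from $H$. A *uniform interpolant* of $A$ for $(P,H)$ is a $(P,H)$-free consequence $C$ of $A$, with $\mathsf V(C)\subseteq\mathsf V(A)$, that implies every $(P,H)$-free consequence of $A$. When $H=\emptyset$ we omit it. UIP refers to this case.

**Lemma 2.4.** *Suppose that each pointed model $M_n$, $n\ge1$, refutes some $(P,H)$-free consequence of $A$, while an ultraproduct of the $M_n$ satisfies all such consequences. Then $A$ has no uniform interpolant for $(P,H)$.*

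*Proof.* An interpolant would be false in every $M_n$ and true in the ultraproduct, contrary to Łoś's theorem. ∎

Our ultraproducts are nonprincipal. We always check the second hypothesis by changing the values of $P$, in the ultraproduct or in its unravelling, so that $A$ becomes true.

## 3. Uniform interpolants in regular logics

Fix a regular presentation, a formula $A$ and a set $P$. For each agent $a$, let $\mathcal N_a$ be a nondeterministic automaton for $L(a)$ without $\varepsilon$-transitions. Let $Q$ be the disjoint union of their state sets.

### 3.1. The $\mathcal E$-formulas

**Definition 3.1.** A *type* is a set $t\subseteq\mathsf{Sub}(A)\cup(\mathsf{Sub}(A)\times Q)$ such that:

- membership of subformulas in $t$ respects $\bot$, $\neg$ and $\wedge$;
- if $\Diamond_aB\in\mathsf{Sub}(A)\setminus t$ and $q$ is initial in $\mathcal N_a$, then $(B,q)\in t$;
- if $(B,q)\in t$ and $q$ is final, then $B\notin t$.

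We write $t\to_at'$ if both of the following hold:

- $(B,q)\in t$ implies $(B,q')\in t'$ for every $a$-transition from $q$ to $q'$;
- $(B,q)\in t'$ implies $(B,q')\in t$ for every $\bar a$-transition from $q$ to $q'$.

**Definition 3.2.** Let $\mathcal E^0(t)$ be the conjunction of the literals over $\mathsf V(A)\setminus P$ that agree with $t$. Put
$$\mathcal E^{n+1}(t)=\mathcal E^0(t)\wedge\bigwedge_{a}\Box_a\bigvee_{t\to_at'}\mathcal E^n(t')\wedge\bigwedge_{\Diamond_aB\in t}\Diamond_a\bigvee_{t\to_at',\ B\in t'}\mathcal E^n(t'),$$
$$\mathcal E^n=\bigvee_{t\ni A}\mathcal E^n(t).$$

By induction, $\mathcal E^{n+1}(t)\models\mathcal E^n(t)$.

**Proposition 3.3.** *Every $\mathcal E^n$ is a consequence of $A$. Every $P$-free consequence of $A$ follows from some $\mathcal E^n$.*

*Proof.* For a world $m$ of a model, let $t_m$ contain the subformulas true at $m$. Let it contain $(B,q)$ if $B$ is false at every $R_w$-successor of $m$, for every word $w$ accepted from $q$. Then $t_m$ is a type, and $mR_am'$ implies $t_m\to_at_{m'}$. Induction gives $m\models\mathcal E^n(t_m)$, which proves the first claim.

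Suppose that a $P$-free formula $C$ follows from no $\mathcal E^n$. Take an $\omega$-saturated model $M$ with a world $m_0$ satisfying $\neg C$ and all $\mathcal E^n$. Let $G$ be the graph of pairs $(m,t)$ such that $m\models\mathcal E^n(t)$ for all $n$. It has an $a$-edge from $(m,t)$ to $(m',t')$ when $mR_am'$ and $t\to_at'$. There are finitely many types, and the sequences $\mathcal E^n(t)$ decrease. Hence:

- some $(m_0,t_0)$ with $A\in t_0$ is in $G$;
- if $(m,t)\in G$ and $mR_am'$, there is an $a$-edge from $(m,t)$ to some $(m',t')$;
- if $(m,t)\in G$ and $\Diamond_aB\in t$, then by saturation there is an $a$-edge from $(m,t)$ to some $(m',t')$ with $B\in t'$.

So $G$ is serial, and the first projection is a bounded morphism from $G^*$ to $M$. At $(m,t)$, evaluate variables in $P$ according to $t$ and all others according to $m$. Then $C$ is false at $(m_0,t_0)$.

By induction, $B\in\mathsf{Sub}(A)$ holds at $(m,t)$ exactly when $B\in t$. For diamonds, one direction is the third item above. For the other, let $\Diamond_aB\notin t$, and take a walk from $(m,t)$ to $(m',t')$ reading a word of $L(a)$. An accepting run carries the pairs $(B,q)$ along the walk, so $B\notin t'$. Thus $A$ holds at $(m_0,t_0)$, and $C$ is not a consequence of $A$. ∎

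Let $\mathrm{rk}(m,t)$ be the least $n$ with $m\not\models\mathcal E^n(t)$, or $\infty$ if there is none. Define $\mathrm{rk}(m)$ in the same way from $\mathcal E^n$. If no type contains $A$, then $\bot$ is a uniform interpolant. We assume otherwise, so $\mathrm{rk}(m)=\max_{t\ni A}\mathrm{rk}(m,t)$.

**Corollary 3.4.** *$A$ has a uniform interpolant for $P$ if and only if the finite values of $\mathrm{rk}(m)$, over all pointed models, are bounded. If $N$ is such a bound, then $\mathcal E^N$ is a uniform interpolant.*

*Proof.* The number $N$ is a bound exactly when $\mathcal E^N\models\mathcal E^n$ for all $n$. In that case Proposition 3.3 shows that $\mathcal E^N$ is an interpolant. Conversely, an interpolant implies every $\mathcal E^n$ and follows from some $\mathcal E^N$. ∎

We need a recursive description of ranks. A type $t$ has a *box demand* $(t,a)$ for each agent $a$, and a *diamond demand* $(t,a,B)$ for each $\Diamond_aB\in t$. The *options* of a demand are the types $t'$ in the corresponding disjunction of Definition 3.2. There are two kinds of *challenge* at $(m,t)$.

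- A box demand $(t,a)$ together with an $a$-successor $m'$ of $m$. Its *answers* are the pairs $(m',t')$ with $t'$ an option.
- A diamond demand $(t,a,B)$. Its *answers* are all pairs $(m',t')$ with $mR_am'$ and $t'$ an option.

We say that $(m,t)$ *clashes* if $m\not\models\mathcal E^0(t)$. A clashing pair has rank $0$. For any other pair,
$$\mathrm{rk}(m,t)=1+\min_{\text{challenges}}\ \sup_{\text{answers }(m',t')}\mathrm{rk}(m',t'),\tag{1}$$
where $\sup\emptyset=0$ and $\min\emptyset=\infty$.

### 3.2. Boundedness of tile systems

This subsection solves a combinatorial problem about trees that carry two weighted graphs. In the application, the red graph certifies that a rank is finite, and the blue graph certifies that it is large.

A *tile system of size $\ell$* consists of the following data.

- A set $S$ of at most $\ell$ states, including a state $\mathsf{start}$.
- A set of at most $2^\ell$ tiles, some of which are initial.
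- For each tile, an arity $k$ with $1\le k\le\ell$, a set of *target* states, and sets of *red* and *blue* directed edges on $\{0,\dots,k\}\times S$. Each edge has weight $0$ or $1$ and has at least one end in $\{0\}\times S$.
- A set of permitted tuples $(\tau,\tau_1,\dots,\tau_k)$ of tiles, where $k$ is the arity of $\tau$.

A *tiling* is an ordered tree labelled by tiles, with an initial tile at the root, in which each node and its children form a permitted tuple. In the tile of a node, read $0$ as that node and $1,\dots,k$ as its children. This gives a red graph and a blue graph on the pairs $(x,s)$ of a node and a state. A pair $(x,s)$ is a target if $s$ is a target in the tile of $x$.

A tiling is *admissible* if the weights of its finite red paths are bounded. Its *distance* is the least weight of a blue path from $(\mathrm{root},\mathsf{start})$ to a target, or $\infty$ if there is none. The system is *bounded* if the distances of its admissible tilings have a common finite bound. The bound on red paths may vary with the tiling. The system is *descending* if every edge goes from a node to one of its children.

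We use three standard facts.

- Games on finite graphs with $\omega$-regular winning conditions are determined, with finite-memory strategies [6].
- A nondeterministic Büchi automaton with $n$ states can be converted to a deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities [20].
- A Streett game with $n$ vertices and $k$ pairs can be solved in time $n^{O(k)}k!$, and memory $2^{O(k\log k)}$ suffices for the winner [21].

**Proposition 3.5.** *Boundedness of a descending system of size $\ell$ is decidable in time $2^{\mathrm{poly}(\ell)}$. A bounded descending system has a bound $2^{\mathrm{poly}(\ell)}$.*

*Proof.* Two players construct a branch of a tiling. Builder chooses an initial tile. In each round he chooses a permitted tuple for the current tile, and Pathfinder chooses a child. Call the resulting branch *divergent* if it carries an infinite red path of infinite weight.

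In the game $\mathcal G_k$, Pathfinder wins if the branch is divergent or carries a blue path of weight less than $k$ from the start to a target. We claim that Builder wins $\mathcal G_k$ exactly when some admissible tiling has distance at least $k$.

Such a tiling is itself a winning strategy. Conversely, a finite-memory winning strategy gives a tiling of distance at least $k$ with no divergent branch and with only finitely many subtrees up to isomorphism. A red path of sufficiently large weight would visit the same state at the roots of two isomorphic subtrees, with positive weight between the visits. Repeating that segment would give a divergent branch. So the tiling is admissible.

By determinacy, the system is therefore bounded exactly when Pathfinder wins some $\mathcal G_k$.

Now define a game $\mathcal G$ without a parameter. When Pathfinder chooses a child, she also *selects* some of the blue edges into that child. She wins if both of the following hold:

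(a) no selected path from the start has infinite weight;

(b) the branch is divergent, or a selected path from the start reaches a target.

Suppose she wins $\mathcal G_k$. Since the system is descending, the blue distance $d(v)$ of a vertex $v$ from the start is known when its node is reached. She follows her strategy, and selects an edge from $v$ to $v'$ of weight $e$ exactly when $d(v)+e=d(v')<k$. Selected paths from the start have weight less than $k$, and they reach every vertex on the branch at distance less than $k$. So she wins $\mathcal G$.

Condition (b) and the negation of (a) are recognized by nondeterministic Büchi automata with $O(\ell)$ states. After determinization, $\mathcal G$ becomes a Streett game with $2^{\mathrm{poly}(\ell)}$ vertices and $O(\ell)$ pairs. It can therefore be solved in time $2^{\mathrm{poly}(\ell)}$.

Suppose Pathfinder wins $\mathcal G$. She has a winning strategy with $n\le2^{\mathrm{poly}(\ell)}$ combinations of a game position and a memory state. In a play of this strategy, a selected path from the start of weight greater than $n\ell$ would repeat a combination together with a state of $S$, with positive weight in between. Builder could repeat the intervening moves forever and violate (a). So all selected paths from the start have weight at most $n\ell$. By (b), the strategy wins $\mathcal G_{n\ell+1}$. ∎

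**Proposition 3.6.** *Boundedness of an arbitrary tile system of size $\ell$ is decidable in time $2^{\mathrm{poly}(\ell)}$. A bounded system has a bound $2^{2^{\mathrm{poly}(\ell)}}$.*

*Proof.* We construct a descending system of size $\mathrm{poly}(\ell)$.

*Preparation.* Add states $\mathsf{end}$, $\mathsf{in}$ and $\mathsf{out}$, with the following edges of weight $0$, where $y$ ranges over the children of $x$.

- Blue edges go from each target $(x,s)$ to $(x,\mathsf{end})$, and from $(y,\mathsf{end})$ to $(x,\mathsf{end})$.
- Red edges go from $(x,\mathsf{in})$ to $(y,\mathsf{in})$, and from $(y,\mathsf{out})$ to $(x,\mathsf{out})$. For each old state $s$, they also go from $(x,\mathsf{in})$ to $(x,s)$ and from $(x,s)$ to $(x,\mathsf{out})$.

An *excursion of kind $(s,s')$ at $x$* is a path of one colour from $(x,s)$ to $(x,s')$ that uses only edges from the tiles of $x$ and its descendants. The distance of a tiling is now the least weight of a blue excursion of kind $(\mathsf{start},\mathsf{end})$ at the root. The tiling is admissible exactly when the red excursions of kind $(\mathsf{in},\mathsf{out})$ at the root have bounded weight.

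An excursion at $x$ consists of edges from the tile of $x$ and shorter excursions at children of $x$. For each colour, form a *local graph* on the pairs $(z,s)$, where $z$ is $x$ or a child of $x$. It contains the edges of that colour from the tile of $x$, together with certain *virtual edges*. For a child $y$ and a kind $j=(s,s')$, the virtual edge $(y,j)$ goes from $(y,s)$ to $(y,s')$. A *recipe* for the kind $(s,s')$ at $x$ is a path from $(x,s)$ to $(x,s')$ in the local graph. Let $b=(\ell+1)(\ell+3)$, which bounds the number of vertices of a local graph.

The states of the new system are the kinds, and its start state is $(\mathsf{start},\mathsf{end})$. A new tile at $x$ consists of an old tile, four sets $Z_x,F_x,X_x,Y_x$ of kinds, and weighted edges from pairs $(x,i)$ to pairs $(y,j)$ with $y$ a child. We call these new edges *links*. The targets are the kinds in $F_x$. A new tile is initial if its old tile is. The permitted tuples enforce the old constraints and the conditions below.

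*Blue links.* The blue local graph has all virtual edges. An edge is *heavy* if it is a tile edge of weight $1$, or a virtual edge $(y,j)$ with $j\notin Z_y$. For each recipe for a kind $i$ at $x$ that repeats no vertex, we require:

(B1) if it has no heavy edge, then $i\in Z_x$;

(B2) if $i\notin F_x$, then it has a virtual edge $(y,j)$ with a blue link from $(x,i)$ to $(y,j)$, such that either this link has weight $0$ or some other edge of the recipe is heavy.

Every excursion gives a recipe, from which cycles can be deleted. By (B1) and induction on length, $Z_x$ contains the kind of every blue excursion at $x$ of weight $0$. So a heavy edge always stands for a piece of positive weight. By (B2) and another induction, a blue excursion of kind $i$ and weight $w$ at $x$ gives a path of blue links from $(x,i)$ to a target, of weight at most $w$. Thus the new distance is at most the old distance.

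Conversely, take an old tiling. Let $c(x,i)\in\mathbb N\cup\{\infty\}$ be the least weight of a blue excursion of kind $i$ at $x$. Put
$$Z_x=\{i:c(x,i)=0\},\qquad F_x=\{i:c(x,i)\le b\}.$$
Link $(x,i)$ to $(y,j)$ with weight $0$ if $c(y,j)\ge c(x,i)$, and with weight $1$ if $c(x,i)>c(y,j)\ge c(x,i)/b$.

Condition (B1) is immediate. For (B2), give each virtual edge $(y,j)$ the value $c(y,j)$ and each tile edge its weight. The recipe has at most $b$ edges, of total value at least $c(x,i)>b$. An edge of greatest value has value at least $c(x,i)/b>1$, so it is virtual and linked. If its value is less than $c(x,i)$, another edge is heavy. This proves (B2). Following a shortest path of links to a target shows that the old distance is at most $b^{d+1}$, where $d$ is the new distance.

*Red links.* The red local graph has the virtual edges $(y,j)$ with $j\in X_y$. An edge is *heavy* if it is a tile edge of weight $1$, or a virtual edge with $j\in Y_y$. Here recipes may repeat vertices. We require:

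(R1) if $i$ has a recipe at $x$, then $i\in X_x$, and if it has one with a heavy edge, then $i\in Y_x$;

(R2) no cycle of the local graph contains a heavy edge;

(R3) there is a red link from $(x,i)$ to $(y,j)$ exactly when some recipe for $i$ uses $(y,j)$. Its weight is $1$ exactly when some such recipe has a heavy edge at another position.

By (R1) and induction, $X_x$ contains the kinds of all red excursions at $x$, and $Y_x$ contains the kinds of all those of positive weight.

Suppose that all paths of red links from $(x,i)$ have weight at most $w$. We show by induction on length that a red excursion of kind $i$ at $x$ has weight at most $b^{w+1}$. Only the pieces represented by heavy edges contribute to its weight. By (R2), the heavy edges of its recipe have distinct sources, so there are at most $b$ of them. If there is at most one, the claim follows from the induction hypothesis. If there are at least two, every heavy virtual edge has a link of weight $1$. Each piece then has weight at most $b^w$, which proves the claim. Thus an admissible new tiling lies over an admissible old tiling.

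Conversely, take an old tiling whose red paths have weight at most $K$. Let $X_x$ be exactly the kinds of red excursions at $x$, and $Y_x$ exactly the kinds of those of positive weight. Then (R1) holds. So does (R2), since a red cycle of positive weight could be repeated. Define links by (R3). For $i\in X_x$, let $C(x,i)\le K$ be the greatest weight of a red excursion of kind $i$ at $x$. A link of weight $e$ from $(x,i)$ to $(y,j)$ satisfies $C(x,i)\ge C(y,j)+e$. So the new tiling is admissible.

*Conclusion.* A bound for the old system is a bound for the new one, and a bound $d$ for the new system gives the bound $b^{d+1}$ for the old one. A new tile is described by $\mathrm{poly}(\ell)$ bits, and the permitted tuples can be listed in time $2^{\mathrm{poly}(\ell)}$. Apply Proposition 3.5. ∎

### 3.3. Main theorem for regular logics

We define a tile system for $A$ and $P$. Its states are $\mathsf{start}$, the types, and the pairs $(\delta,q)$, where $\delta$ is a demand with agent $a$ and $q$ is a state of $\mathcal N_a$.

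A tiling describes a serial tree $T$ with a valuation of $\mathsf V(A)\setminus P$, together with the choices listed below. The number of children of a node is at most the total number of types, demands and agents. To make arities positive, each node also has a padding branch. Padding carries no edges or targets and is not part of $T$.

A *walking edge* has weight $0$. It goes from $(x,(\delta,q))$ to $(y,(\delta,q'))$, where $y$ is a child or the parent of $x$ and the letter read from $x$ to $y$ takes $q$ to $q'$.

*Red edges.* The tiling chooses a set of *active* vertices, containing $(\mathrm{root},t)$ for all $t\ni A$. The following edges are drawn from active vertices only, and their endpoints must be active.

- At an active $(x,t)$ that does not clash, the tiling makes one of two choices. It may choose a box demand $(t,a)$ and an $a$-child $y$, and draw edges of weight $1$ to $(y,t')$ for all options $t'$. Or it may choose a diamond demand $\delta$ of $t$, and draw edges of weight $1$ to $(x,(\delta,q))$ for all initial $q$.
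- From an active $(y,(\delta,q))$, all walking edges are drawn. If $q$ is final, there are also edges of weight $0$ to $(y,t')$ for all options $t'$ of $\delta$.

*Blue edges and targets.*

- An edge of weight $0$ goes from $(\mathrm{root},\mathsf{start})$ to one chosen $(\mathrm{root},t)$ with $A\in t$. Every clashing $(x,t)$ is a target.
- For each box demand $\delta$ of $t$, edges of weight $1$ go from $(x,t)$ to $(x,(\delta,q))$ for all initial $q$. All walking edges for $\delta$ are present. For final $q$, an edge of weight $0$ goes from $(y,(\delta,q))$ to $(y,t')$, where $t'$ is one option chosen for $y$ and $\delta$. If $\delta$ has no option, $(y,(\delta,q))$ is a target instead.
- For each node $x$ and each diamond demand $(t,a,B)$, the tiling either declares $(x,t)$ a target, or draws an edge of weight $1$ from it to $(y,t')$ for one chosen $a$-child $y$ and one chosen option $t'$.

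A tile records the valuation at a node, the agents labelling the edges to its children, its choices, and its red and blue edges. Every requirement involves only a node and its children. The system has size $\ell=2^{\mathrm{poly}(n)}$, where $n$ is the length of the input, and can be constructed in time $2^{\mathrm{poly}(\ell)}$.

**Lemma 3.7.**

1. *For an admissible tiling with tree $T$, the rank of the root in $T^*$ is finite and is at least the distance.*
2. *If $\mathrm{rk}(m)=r<\infty$ in some model $M$, then some admissible tiling has distance at least $r-1$.*

*Proof.* (1) The red choice at an active, nonclashing $(x,t)$ is a challenge in $T^*$. Each of its answers is reached by a red path of weight $1$. By equation (1) and induction on $w$, if all red paths from an active $(x,t)$ have weight at most $w$, then $\mathrm{rk}(x,t)\le w+1$. So the root has finite rank.

For every challenge at $(x,t)$ in $T^*$, a blue path of weight at most $1$ leads from $(x,t)$ to an answer or to a target. By equation (1) and induction, the blue distance from $(x,t)$ to a target is at most $\mathrm{rk}(x,t)$.

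(2) For each pair of a world and a type with finite positive rank, fix a challenge attaining the minimum in equation (1). Put $\rho=\min(\mathrm{rk},r)$. For each challenge that has answers, fix an answer maximizing $\rho$. For a box demand, this choice need depend only on the demand and the successor world.

Construct $T$ and a homomorphism $f:T\to M$ from the root down, with $f(\mathrm{root})=m$. A node $x$ receives a child for each fixed box challenge at $f(x)$, a child for each fixed answer to a diamond demand at $f(x)$, and an $a$-child for each $a\in D$. The valuation is inherited through $f$. Below, the rank of $(x,t)$ means that of $(f(x),t)$ in $M$.

Use the fixed challenges as red choices. Make active exactly the vertices reachable from the pairs $(\mathrm{root},t)$ with $A\in t$. Walks reading a word of $L(a)$ are mapped into $R_a$, so the rank strictly decreases from one type vertex to the next on a red path. Hence all required choices are defined, and red paths have weight at most $r$.

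Use the fixed answers as blue choices, declaring a target for a diamond demand only when it has no answer. Let the start edge lead to a type $t\ni A$ with $\mathrm{rk}(m,t)=r$. By equation (1), $\rho$ drops by at most $1$ from one type vertex to the next on a blue path. If the path ends in a target, its last type vertex clashes or has a challenge without answers, so that vertex has rank at most $1$. The distance is therefore at least $r-1$. ∎

**Theorem 3.8.** *Given a regular presentation with automata for its languages $L(a)$, a formula $A$ and a finite set $P$ of variables, it is decidable in doubly exponential time whether $A$ has a uniform interpolant for $P$. If it has one, then $\mathcal E^N$ is one, for $N=2^{2^{2^{\mathrm{poly}(n)}}}$, where $n$ is the length of the input.*

*Proof.* By Lemma 3.7, the finite ranks are bounded exactly when the tile system is bounded. A bound $d$ on distances gives the bound $d+1$ on finite ranks. Apply Proposition 3.6 and Corollary 3.4. ∎

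## 4. Lower bound and elimination of agents

Let $\mathbf L_0$ have the agents $a,c,e,g,h_0,h_1,h_2,h_3$, with $D=\{a\}$ and the rules
$$a\to h_0h_1\mid h_1h_2\mid h_2h_1,\qquad c\to a\mid h_0\mid cc,$$
$$h_3\to\varepsilon\mid h_3h_1\mid h_3h_2,\qquad e\to\varepsilon\mid eg.$$
It is converse-free and regular. Put
$$G=p\wedge\Box_e\big(p\to q\wedge\Box_gp\big).$$
Then $G\models\Box_g^nq$ for all $n$.

**Lemma 4.1.** *Let $p\in P$, $q\notin P$ and $e,g\notin H$, and let $X$ be a formula.*

1. *If all $(P,H)$-free consequences of $X$ are valid, then $\top$ is a uniform interpolant of $X\vee G$.*
2. *If $X$ has a nonvalid $(P,H)$-free consequence $B$ that does not contain $q$, $e$ or $g$, then $X\vee G$ has no uniform interpolant.*

*Proof.* The first claim is immediate. For the second, let $B$ be false at $m$ in $M$. Form $M_n$ by deleting all $e$- and $g$-edges, attaching a new $g$-path of length $n$ at $m$, giving the new worlds $a$-loops, and taking the closure. Make $q$ false only at the end of the new path. Then $m$ refutes the consequence $B\vee\Box_g^nq$ of $X\vee G$.

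In an ultraproduct, make $p$ true exactly at the worlds reached from $m$ by finitely many $g$-steps. This makes $G$ true at $m$, so Lemma 2.4 applies. ∎

**Theorem 4.2.** *Existence of a uniform interpolant for a set of variables is 2ExpTime-hard in $\mathbf L_0$. Hence the problem of Theorem 3.8 is 2ExpTime-complete.*

*Proof.* We reduce from acceptance by alternating Turing machines with exponential space [8]. We may assume that all computations halt, that halting configurations then repeat, and that each configuration has two successors, numbered $0$ and $1$. Configurations are words of length $2^n$, with $n$ polynomial in the input. A symbol of successor $j$ is a function $F_j$ of the *window* of three symbols around the same position in the predecessor.

Let each world encode an $n$-bit position, a window, a successor number, and flags for being in a universal configuration and in the initial configuration. Its symbol is the middle of its window. Since $R_c$ is transitive and contains $R_a$, a formula $K$ of polynomial size can impose the following along all $a$-paths from the current world.

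- Positions start at $0$ and increase modulo $2^n$.
- Within a configuration, windows overlap correctly and have the proper end markers. The successor number and the flags are constant and the flags are correct.
- The first configuration is initial, and no rejecting state occurs.
- The last position of a universal configuration has $a$-successors with both successor numbers.

A *defect* is an $a$-path of length $2^n$ whose last symbol differs from $F_j$ of its first window, where $j$ is the successor number at its last world. If $K$ holds and no $a$-path from the current world contains a defect, then the machine accepts. Conversely, an accepting computation gives a model of $K$ without defects.

Use new variables for a marker, an $(n+1)$-bit counter and a stored window. Let $P$ consist of these variables and $p$. A formula $Y$ of polynomial size says the following about the current world and its $c$-successors.

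- One of them is marked, has counter $0$, and stores its own window.
- Each marked one with counter less than $2^n$ has a marked $a$-successor with the next counter value and the same stored window.
- Each marked one with counter $2^n$ and successor number $j$ has a symbol different from $F_j$ of the stored window.

Let $X=\neg K\vee Y$. If the machine rejects, every pointed model of $K$ has a defect on some $a$-path from its point. Marking this defect in the unravelling makes $Y$ true. So all $P$-free consequences of $X$ are valid.

If the machine accepts, let $B$ be a $P$-free formula of depth $2^n$ saying that a defect starts here. Then $\neg K\vee B\vee\Diamond_cB$ is a nonvalid consequence of $X$. By Lemma 4.1, $X\vee G$ has a uniform interpolant exactly when the machine rejects. ∎

Eliminated agents can keep two paths in step for arbitrarily long. This replaces the counter and removes the space bound.

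**Theorem 4.3.** *Let $H=\{h_0,h_1,h_2,h_3\}$. In $\mathbf L_0$ it is undecidable, given $A$ and $P$, whether $A$ has a uniform interpolant for $(P,H)$.*

*Proof.* Take a deterministic Turing machine with empty input. Encode a computation as a sequence of delimited configurations of a common length $n$, and put a star on the first letter of the second configuration. Positions are numbered from $0$, so the star is at position $n$.

A deterministic finite automaton $\mathcal A$ reading pairs $(w_0,w_n)(w_1,w_{n+1})\cdots$ can check such a code. It checks on the first track that the letters before the star form the initial configuration. It compares the two tracks to check each step, and it accepts on reaching a halting state. We obtain the following properties.

- If the machine halts, there is an infinite word $w$ with a single star, at some position $n\ge1$, for which $\mathcal A$ accepts a prefix of this sequence of pairs.
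- If the machine does not halt, $\mathcal A$ accepts no such prefix for any word $w$ whose first star after position $0$ is at position $n$.

Call a pair $(w,w')$ of infinite words *safe* in either of two cases: $w$ has no star after position $0$; or $w'$ begins with a star and $\mathcal A$ accepts no prefix of $(w_0,w'_0)(w_1,w'_1)\cdots$. The interleavings $w_0w'_0w_1w'_1\cdots$ of safe pairs are exactly the words on which a certain nondeterministic finite automaton has an infinite run. Let its states also record the parity of the position.

Encode letters by retained variables, so that every world carries a letter. Let $P$ consist of $p$ and one variable for each state of this automaton. Let $X$ assert the existence of a run along a path
$$x_0\,R_{h_0}\,x_1\,R_{h_1}\,x_2\,R_{h_2}\,x_3\,R_{h_1}\,x_4\,R_{h_2}\cdots$$
from the current world. The formula $X$ takes the first transition under $\Diamond_{h_0}$. It then says, under $\Box_{h_3}$, that each state variable is continued by a transition on the current letter, along $h_1$ or $h_2$ according to parity. By the rules of $\mathbf L_0$, the even worlds of this path form an $a$-path, the odd worlds form an $a$-path, and $x_0R_cx_1$.

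Suppose that the machine halts, and take $w$ and $n$ as above. Let $B_k$ say that all $a$-paths of length $k$ from here spell a prefix of $w$, and that all such paths from a starred $c$-successor spell a prefix of $w_nw_{n+1}\cdots$. This formula holds in the closure of an $a$-path spelling $w$. For large $k$ it contradicts $X$. So $\neg B_k$ is a nonvalid $(P,H)$-free consequence of $X$.

Suppose that the machine does not halt, and take any model $M$ and world $m_0$. Choose an infinite $a$-path $m_0,m_1,\dots$. Let $n\ge1$ be the first starred position after $0$, or $n=1$ if there is none. The words spelled from $m_0$ and from $m_n$ form a safe pair.

Delete the $H$-edges of $M$ and add a new path $x_0,x_1,\dots$ labelled as displayed. Extend the identity on $M$ by $f(x_{2i})=m_i$ and $f(x_{2i+1})=m_{n+i}$. For each agent outside $H$, add edges from $x_i$ to all successors of $f(x_i)$. Take the closure, with the valuation inherited through $f$. The new path contributes $a$-edges from $x_i$ to $x_{i+2}$ and a $c$-edge from $x_0$ to $x_1$, and $f$ preserves these. Hence $f$ is a bounded morphism for the agents outside $H$.

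Writing a run on the new path, with the state variables false elsewhere, makes $X$ true at $x_0$. So every $(P,H)$-free consequence of $X$ holds at $m_0$, and is therefore valid. By Lemma 4.1, $X\vee G$ has a uniform interpolant exactly when the machine does not halt. ∎

## 5. UIP in converse-free logics

We now ask when every formula has a uniform interpolant. Throughout this section, presentations are converse-free. In the closure of a tree, $xR_ay$ then holds exactly when the downward path from $x$ to $y$ exists and reads a word of $L(a)$.

### 5.1. Necessary and sufficient conditions

Regularity is not assumed in this subsection.

**Definition 5.1.** We consider two conditions on a presentation.

(C1) No $L(a)$ contains a set $uv^*$ with $v$ nonempty.

(C2) For every agent $a$, every word $u$, and every finite set $I$ of triples $(\alpha,b,\beta)$ consisting of a suffix of $u$, an agent and a word, the language
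$$X=\{w\in L(a):\alpha w\beta\in L(b)\text{ for all }(\alpha,b,\beta)\in I\}$$
is a finite union of languages $L(w')$.

Note that $w\in X$ implies $L(w)\subseteq X$.

**Proposition 5.2.** *UIP implies* (C1) *and* (C2).

*Proof.* Suppose that $uv^*\subseteq L(a)$ with $v$ nonempty. There are two cases, and in both we eliminate $p$.

*Case 1: $v^k\notin L(v)$ for all $k\ge2$.* Put
$$A=\Box_a\big((s\to p)\wedge(q\to\neg p)\wedge(p\to\Box_v(r\to p))\big).$$
Take the closure of a serial tree with a branch $uv^\omega$, and let $y_k$ be the node reached by $uv^k$. In $M_n$, let $s$ hold only at $y_0$, $r$ exactly at the nodes $y_k$, and $q$ only at $y_n$. A $p$-free formula true at the root describes the path to $y_n$ with these marks. This formula contradicts $A$, because $p$ would propagate along the path.

In the ultraproduct, make $p$ true exactly at the $y_k$ with $k\in\mathbb N$. None of them satisfies $q$. An $R_v$-successor of $y_k$ that satisfies $r$ is $y_k$ or $y_{k+1}$. So $A$ holds, and Lemma 2.4 applies.

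*Case 2: $v^k\in L(v)$ for some $k\ge2$.* For $z=v^{k-1}$ we have $zz\in L(z)$, so $R_z$ is transitive in every frame. The formula
$$A=\Diamond_zp\wedge\Box_z\big(p\wedge q\to\Diamond_z(p\wedge\neg q)\big)\wedge\Box_z\big(p\wedge\neg q\to\Diamond_z(p\wedge q)\big)$$
implies that there are arbitrarily long $R_z$-chains on which $q$ alternates. Take the closure of a serial tree with a branch $z^\omega$, and let $y_i$ be reached by $z^i$. In $M_n$, let $q$ hold exactly at $y_0,y_2,\dots,y_{2n}$. Alternating chains move strictly downwards, so their length is bounded in $M_n$. In the ultraproduct, making $p$ true exactly at the $y_i$ with $i\in\mathbb N$ satisfies $A$. Again Lemma 2.4 applies.

Now suppose that (C2) fails for $X$, with $u=b_1\cdots b_k$. For each $n$, choose $w_n\in X$ lying in no $L(w)$ with $w\in X$ and $|w|\le n$. Let $P=\{p_\iota:\iota\in I\}$. Let $B_i$ be the conjunction of the formulas $\Box_b\neg p_\iota$ for those $\iota=(\alpha,b,\beta)$ with $\alpha=b_{i+1}\cdots b_k$. Put
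$$C=s\wedge\Box_a\Big(q\to\bigvee_{\iota=(\alpha,b,\beta)\in I}\Diamond_\beta p_\iota\Big),\qquad A=B_0\wedge\Diamond_{b_1}\big(B_1\wedge\cdots\Diamond_{b_k}(B_k\wedge C)\cdots\big).$$
Then $A\models\Diamond_u(s\wedge\Box_w\neg q)$ for every $w\in X$.

Let $M_n$ be the closure of a serial tree with a branch $uw_n$, continued by a branch $\beta$ for each triple in $I$. Let $s$ hold only at the end of $u$, and $q$ only at the end of $uw_n$. The root refutes the consequence for $w_n$. In the ultraproduct, no $R_w$ with $w\in X$ leads from the $s$-world to the $q$-world.

Unravel the ultraproduct, and choose a branch $z_0,\dots,z_k$ from the root that reads $u$ and ends in a copy of the $s$-world. For $\iota=(b_{i+1}\cdots b_k,b,\beta)$, make $p_\iota$ false exactly at the $R_b$-successors of $z_i$. Then $B_i$ holds at $z_i$.

Suppose that $z_kR_az$ and $q$ holds at $z$. The word $w$ from $z_k$ to $z$ lies in $L(a)\setminus X$, so $\alpha w\beta\notin L(b)$ for some $\iota=(\alpha,b,\beta)$. The node $z$ has a descendant along $\beta$, and $p_\iota$ holds there. Thus $C$ holds at $z_k$ and $A$ holds at the root. Lemma 2.4 applies. ∎

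For the converse we shorten long branches in a consistent way.

**Definition 5.3.** A *contraction* of a word $w$ is a sequence $(b_1,w_1)\cdots(b_k,w_k)$ with $w=w_1\cdots w_k$ and $w_i\in L(b_i)$. Its *length* is $k$, its *pieces* are the $w_i$, and its *label* is $b_1\cdots b_k$. Let $W_d$ be the set of words with a contraction of length at most $d$.

A *$d$-scheme* assigns a contraction $\kappa(w)$ to each $w\in W_d$, subject to the following conditions.

- The lengths of the $\kappa(w)$ are bounded, and $\kappa(\varepsilon)$ is empty.
- If $w\in W_{d-1}$ and $s\in L(b)$, then $\kappa(ws)=\kappa(w)\kappa'$ for some $\kappa'$ whose label is in $L(b)$. If $s=b$, then $\kappa'=(b,b)$.

**Proposition 5.4.** *If there is a $d$-scheme for every $d\ge1$, the logic has UIP.*

*Proof.* Let $A$ have modal depth at most $d$, and let $N$ bound the lengths in a $d$-scheme $\kappa$. Up to equivalence, $A$ has finitely many consequences of depth at most $N$ over $\mathsf V(A)\setminus P$. Let $C$ be their conjunction, and suppose $M,m\models C$. Then some model $K,k\models A$ is $N$-bisimilar to $M,m$ over these variables. We show that $m$ satisfies all $P$-free consequences of $A$.

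We construct a tree $T$ and a homomorphism $f:T\to M$ from the root down, with $f(\mathrm{root})=m$. Write $w_x$ for the word from the root to $x$. If $w_x\in W_d$, then $\kappa(w_x)$ cuts the branch to $x$ at nodes whose images form a path in $M$, labelled by the label of $\kappa(w_x)$. We give $x$ a *shadow*: a path from $k$ in $K$ with the same label, such that the $i$th worlds of the two paths are $(N-i)$-bisimilar. Let $g(x)$ be its last world.

We maintain the following invariant. If $z$ is an ancestor of $x$ and $\kappa(w_z)$ is an initial segment of $\kappa(w_x)$, then the shadow of $z$ is an initial segment of the shadow of $x$.

Each node $x$ receives an $a$-child for every $a$-successor of $f(x)$. If such a child needs a shadow, take its lowest proper ancestor to which the invariant applies, and extend that ancestor's shadow by bisimilarity. This also respects the higher ancestors to which the invariant applies, since their contractions are initial segments of that ancestor's contraction.

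If $w_x\in W_{d-1}$, then $x$ receives a further $a$-child for every $a$-successor $k'$ of $g(x)$. Its shadow is that of $x$ followed by $k'$. Its image under $f$ is a matching $a$-successor of $f(x)$, which exists because $\kappa(w_xa)=\kappa(w_x)(a,a)$ has length at most $N$.

By Lemma 2.2, $f:T^*\to M$ is a bounded morphism. If $w_x\in W_{d-1}$ and $xR_ay$, then the scheme and the invariant give $g(x)R_ag(y)$. Every $a$-successor of $g(x)$ arises in this way. Evaluate the variables outside $P$ through $f$, and those in $P$ through $g$ where $g$ is defined. The root is then $d$-bisimilar to $k$ over $\mathsf V(A)$, so it satisfies $A$. It also satisfies the same $P$-free formulas as $m$. ∎

### 5.2. Main theorem for converse-free regular logics

**Theorem 5.5.** *A converse-free regular logic has UIP if and only if* (C1) *and* (C2) *hold. Both conditions are decidable from automata for the languages $L(a)$.*

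*Proof.* Necessity is Proposition 5.2. Fix a homomorphism $h$ from words to a finite monoid $S$ that recognizes every $L(a)$.

*Decidability.* Condition (C1) says that no accepting state of the minimal deterministic automaton for any $L(a)$ lies on a cycle.

Each language $X$ in (C2) is a union of $h$-classes, so there are finitely many such languages. They can be listed effectively, because the sets $\{h(\alpha):\alpha\text{ a suffix of }u\}$ are generated from $\{1\}$ by the operations $Y\mapsto Yh(b)\cup\{1\}$. A given $X$ satisfies (C2) exactly when the function
$$w\mapsto\min\{|w'|:w'\in X,\ w\in L(w')\}$$
is bounded on $X$. This is the least cost of an accepting run of a finite automaton that guesses $w'$, pays $1$ for each of its letters, and checks the corresponding pieces of $w$. Hashiguchi's theorem [16] states that it is decidable whether such a least-cost function is bounded on the accepted words.

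*Sufficiency.* Assume (C1) and (C2). We first obtain two bounds from (C1).

First, a word has at most $|S|$ prefixes in $L(a)$. Otherwise two of them, $u$ and $uv$, have the same $h$-value, and $uv^*\subseteq L(a)$. Hence a word has at most $(1+|\mathsf{Agt}||S|)^d$ prefixes in $W_d$.

Second, there is a constant $c$ such that every suffix of a word in any $L(a)$ lies in $W_c$. Let $w'w''\in L(a)$ with $w'$ nonempty. In a derivation tree, follow the path from the last letter of $w'$ up to the root. A node on this path, labelled $b$, yields a word $xy\in L(b)$, where $x$ is a suffix of $w'$ and $y$ is a prefix of $w''$. Along the path, $y$ grows from $\varepsilon$ to $w''$. Each increment is derived from part of the right side of one rule. If two different values $y$ and $yy'$ had the same $h$-value, then $xy(y')^*\subseteq L(b)$, contrary to (C1). So there are fewer than $|S|$ nonempty increments, which gives $c$.

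By (C2), there is a $k$ such that each of the finitely many languages $X$ is a union of languages $L(w')$ with $|w'|\le k$.

We define $\kappa(w)$ for $w\in W_d$ by induction on length, starting with the empty contraction. We maintain the following property.

(∗) If $w=w_1s_1$ with $w_1\in W_d$, then $\kappa(w)=\kappa(w_1)\kappa'$, and the label $s_1'$ of $\kappa'$ satisfies $s_1\beta\in L(b)\Rightarrow s_1'\beta\in L(b)$ for all $b$ and $\beta$.

Write $w=w_0s$, where $w_0$ is the longest proper prefix of $w$ in $W_d$. If $s$ is a single letter $b$, append $(b,b)$ to $\kappa(w_0)$.

Otherwise, take a contraction of $w$ of length at most $d$. The word $s$ is a suffix of its last nonempty piece. So $s=v_1\cdots v_j$ with $j\le c$ and $v_i\in L(a_i)$ for some agents $a_i$. Treat the $v_i$ from left to right. With $u$ the label constructed so far, consider
$$X=\{v\in L(a_i):\alpha v\beta\in L(b)\text{ whenever }\alpha\text{ is a suffix of }u\text{ and }\alpha v_i\beta\in L(b)\}.$$
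One word $\beta$ from each $h$-class suffices here, so $X$ has the form in (C2). It contains $v_i$. Choose $v_i'\in X$ with $|v_i'|\le k$ and $v_i\in L(v_i')$, and append a contraction of $v_i$ with label $v_i'$.

To check (∗) for a proper prefix $w_1$, first apply (∗) for $w_0$. Then replace $v_1,\dots,v_j$ by $v_1',\dots,v_j'$ in turn. At each replacement the left context is a suffix of the current label $u$, so membership in $L(b)$ is preserved.

Each step appends at most $\max(1,ck)$ pieces, and the number of steps is bounded by the number of prefixes in $W_d$. So the lengths are bounded. Property (∗) with $\beta=\varepsilon$ and the clause for single letters give the remaining condition of a $d$-scheme. Proposition 5.4 applies. ∎

*Example.* If all $L(a)$ are finite, both conditions hold. This includes $\mathbf{K_n}$, $\mathbf{KD_n}$ and $\mathbf{KT_n}$.

The single rule $b\to ab$ corresponds to $\Box_bp\to\Box_a\Box_bp$. Here $L(b)=a^*b$, and each language $X$ is finite or equal to $L(b)$. This logic has UIP.

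The rules $b\to ab\mid e$ and $c\to ac\mid e$ satisfy (C1). But $L(b)\cap L(c)=a^*e$ violates (C2), so this logic lacks UIP.

### 5.3. Logics that are not regular

**Theorem 5.6.** *It is undecidable whether the logic of a converse-free presentation has UIP.*

*Proof.* A *2-tag system* has an alphabet $\Delta$, an initial word $\sigma$ and productions $\pi:\Delta\to\Delta^*$. A step changes $xyw$ into $w\pi(x)$. Cocke and Minsky [9] effectively simulate any Turing machine by such a system, which passes through codes of the successive configurations.

Given a machine, modify it to count its steps on the tape and to enter a loop of configurations instead of halting. The resulting tag system runs forever, through words $\sigma_0=\sigma,\sigma_1,\dots$ of length at least $2$. It repeats a word exactly when the original machine halts. We construct a logic that has UIP exactly when no word is repeated.

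The agents are the letters of $\Delta$, an *index letter* $j$ for each pair $xy\in\Delta^2$, and three further letters $\#,b,c$. For the index $j$ of $xy$, put $u_j=xy$ and $v_j=\pi(x)$. Take $D=\emptyset$ and the rules
$$b\to\#,\qquad b\to j\,b\,u_j,\qquad c\to\#\sigma,\qquad c\to j\,c\,v_j.$$
For a word $J$ of indices, let $u_J$ and $v_J$ be the corresponding concatenations, and let $J^R$ be its reversal. Then $L(b)$ consists of the words $J^Rb\,u_J$ and $J^R\#u_J$. The language $L(c)$ consists of the words $J^Rc\,v_J$ and $J^R\#\sigma v_J$. Every other letter derives only itself. By induction on $|J|$, we have the following fact.

(†) One of $u_J$ and $\sigma v_J$ is a prefix of the other exactly when $J$ lists the first $|J|$ steps of the tag system. In that case $\sigma v_J=u_J\sigma_{|J|}$.

Suppose that a word is repeated. Then some word $\beta$ occurs infinitely often in the run. By (†), the language $\{w\in L(b):w\beta\in L(c)\}$ is infinite. Its words contain neither $b$ nor $c$, so each derives only itself. Thus (C2) fails, and so does UIP.

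Suppose that no word is repeated. Then $|\sigma_n|\to\infty$. Fix $d\ge1$, and choose $n_0\ge1$ with $|\sigma_n|>3d$ for all $n\ge n_0$. We construct a $d$-scheme.

Call a maximal block of index letters in a word $w\in W_d$ *long* if it has at least $n_0+d$ letters. For a long block, let $J^R$ be the block without its first $d$ letters. In any contraction of $w$ of length at most $d$, the block consists of fewer than $d$ one-letter pieces, followed by the beginning of a piece labelled $b$ or $c$. That piece contains a factor that starts with $J^R$ and belongs to $L(b)$ or $L(c)$, respectively. Call it the *core* of the block.

The core does not depend on the contraction. Otherwise one contraction would use the label $b$ for this block and another would use $c$. The block would then be followed by both $\#u_J$ and $\#\sigma v_J$. By (†), this occurrence of $u_J$ is followed by more than $3d$ letters of $\Delta$. The piece labelled $b$ has at most $d$ indices besides $J$, so it covers at most $2d$ of these letters. Each remaining letter must be a piece by itself. This gives more than $d$ pieces, a contradiction.

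Let $\kappa(w)$ have each core as one piece, labelled $b$ or $c$, and every other letter as a piece labelled by itself. Each piece of a contraction of length at most $d$ has boundedly many letters outside cores. So the lengths of the $\kappa(w)$ are bounded.

Finally, let $w\in W_{d-1}$ and $s\in L(a)$. Compute the cores of $ws$ from a contraction of $w$ of length at most $d-1$, followed by $(a,s)$. Any final index block of $w$ has fewer than $d$ letters, so it lies outside all cores of $w$ and of $ws$. The other blocks of $w$ and their cores are unchanged. Hence $\kappa(ws)=\kappa(w)\kappa'$. The label of $\kappa'$ is either $s$, or $s$ with its core replaced by $a$. Both words lie in $L(a)$, and $\kappa'=(a,a)$ when $s=a$. So $\kappa$ is a $d$-scheme, and Proposition 5.4 gives UIP. ∎

## 6. Conclusion and future directions

In every regular multi-agent logic, one sequence of formulas contains a uniform interpolant whenever any exists, and existence can be decided in doubly exponential time (Theorem 3.8). Decidability does not extend to the elimination of agents (Theorem 4.3). Among converse-free logics, UIP is decidable for the regular ones, given their automata (Theorem 5.5), and undecidable in general (Theorem 5.6).

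Two questions are not settled here. The first is whether the triply exponential bound on modal depth in Theorem 3.8 can be lowered. The second is whether UIP is decidable for all regular presentations, including those whose rules use converses that have no modality in the language. Theorem 3.8 shows that failure of UIP is at least semidecidable for them.
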